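# The Power Envelope in Ultrahigh Dimensional Partially Linear Single-Index Models with Normal Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui, Guo and Zhang (2024) obtained oracle inference for the linear coefficient of a sparse partially linear single-index model under a minimum signal condition. We determine how much power survives without that condition when the covariates are jointly normal with an unknown, well conditioned covariance matrix. Let the dimension $p$ grow faster than every power of $n$, let the index be $s$-sparse, and consider a root-$n$ alternative with normal errors and $s_0\le n$ active covariates. We bound the power of every valid test by an explicit function of $\tau=\lim (s-s_0)\log p/\sqrt n$. The bound is exact for $\tau=\infty$. It is exact for finite $\tau$ if $s_0\log p=o(\sqrt n)$ and the tested covariates depend on the others only through the active ones. For a linear link, this gives the sharp constant in the $s\log p/n$ barrier of sparse regression. For a nonlinear link the barrier disappears, since positive information remains at $\tau=\infty$. If the link is bounded away from linearity, a data-driven estimator attains that information whenever $s\log(ep/s)=o(n)$. Small departures from normality can destroy it.

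## 1 Introduction

There are two common routes to inference on a few coefficients in a large sparse regression. One selects the relevant covariates, which requires their coefficients to be large enough to be found. The other corrects the bias of a regularized fit, which usually requires $s\log p=o(\sqrt n)$; see Zhang and Zhang (2014) and Ning and Liu (2017). We study a semiparametric model when neither requirement is met.

The partially linear single-index model (PLSIM) is
$$Y=\eta(\alpha^\top X)+\beta^\top Z+\epsilon. \tag{1.1}$$
Here $X\in\mathbb R^p$, $Z\in\mathbb R^q$ with $q$ fixed, the link $\eta$ is unknown, and $\alpha$ is a unit vector with at most $s$ nonzero entries. The hypothesis of interest is $H_{01}:\beta=0$.

Liang et al. (2010) tested $H_{01}$ for fixed $p$. Cui, Guo and Zhang (2024), henceforth CGZ, allow $p$ to grow exponentially. Their $F$-type statistic has noncentrality $h^\top\Phi^{-1}h/\sigma^2$ at $\beta=h/\sqrt n$, where $\Phi^{-1}/\sigma^2$ is the information of an oracle who knows the support of $\alpha$. Their conditions force $s=o(n^{1/6})$ and require every nonzero $|\alpha_j|$ to be much larger than $\sqrt{\log p/n}$. Their Remark 1 raises the problem of removing the latter condition and leaves it open.

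In linear regression with unknown design covariance, an error of order $s\log p/n$ is unavoidable without such a condition (Cai and Guo, 2017; Javanmard and Montanari, 2018). Bradic, Fan and Zhu (2022) and Xie and Huang (2026) give related testing rates. For partially linear models with general nuisance classes, Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain optimal worst-case rates, in which the corresponding term is the squared stochastic error of the class. These results are rates up to constants. The efficiency bounds of Janková and van de Geer (2018) are attained when $s\log p=o(\sqrt n)$. We know of no earlier exact power bound at or beyond this threshold, even for a linear link.

Our results rest on a feature of (1.1). Covariates that are individually too weak to be found can jointly imitate $Z$. They act inside the link, however, so they produce the signal $\eta'(\alpha^\top X)Z$ rather than $Z$. They also leave a trace in the conditional variance. The imitation is perfect only if $\eta$ is linear.

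We make three contributions, taking jointly normal covariates as the model.

First, we find the limiting power envelope for every $\tau\in[0,\infty]$, under the conditions stated in the abstract (Theorem 2). At $\tau=0$ it corresponds to the information of CGZ. At $\tau=\infty$ it corresponds to the information
$$\frac{\operatorname{Var}\{\eta'(\alpha^\top X)\}}{E\{\eta'(\alpha^\top X)^2\}}\cdot\frac{\operatorname{Var}(Z\mid\alpha^\top X)}{\sigma^2}. \tag{1.2}$$

Second, for links bounded away from linearity, we attain (1.2) whenever $s\log(ep/s)=o(n)$ (Theorem 1). No minimum signal or sparse precision matrix is needed. Hence the worst-case term $s\log p/n$ is absent for such links.

Third, we give an explicit signal strength below which oracle power is lost, and show that normality cannot simply be dropped (Theorem 3).

CGZ assume bounded $X$ in their theory and use normal covariates in their simulations. Neither their set of assumptions nor ours contains the other.

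Section 2 constructs the estimator, and Section 3 gives the tests and lower bounds. Section 4 works out two examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Estimation without a minimum signal condition

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. It is useful to work in an extended model of the kind introduced by Xia, Tong and Li (1999),
$$Y=\eta(U)+\beta^\top Z+\epsilon,\qquad U=\alpha^\top X+\gamma^\top Z, \tag{2.1}$$
which is (1.1) when $\gamma=0$.

Let $T$ be a linear function of the covariates that roughly approximates $U$. Under normality, $E(U\mid T,Z)$ is a multiple of $T+b^\top Z$ for some $b\in\mathbb R^q$. The regression of $Y$ on $(T,Z)$ is then again of the form (2.1), with the same $\beta$. This is the property of normal regressors used by Brillinger (1982) and Li and Duan (1989). It reduces the bias caused by the high dimensional error in $T$ to $q$ unknown numbers, which we estimate together with $\beta$.

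Split the sample into two halves. On one half, fit (2.1) by least squares over a finite set $\mathcal F_n$ of parameter values. Call the fitted index, link and coefficient $T$, $\tilde\eta$ and $\tilde\beta$. For $\phi=(\beta,b,\theta)\in\mathbb R^{3q}$, put
$$S_\phi=T+b^\top Z,\qquad R_\phi=Z-\theta S_\phi,\qquad e_\phi=Y-\beta^\top Z-\tilde\eta(S_\phi),$$
$$\psi_\phi=\big(R_\phi e_\phi,\ \tilde\eta'(S_\phi)R_\phi e_\phi,\ R_\phi S_\phi\big)\in\mathbb R^{3q}. \tag{2.2}$$
On the other half, let $\tilde\theta=\sum Z_iT_i/\sum T_i^2$. Minimize the norm of the sample mean of $\psi_\phi$ over the ball of radius $r_0$ around $(\tilde\beta,0,\tilde\theta)$. Exchange the halves, and let $\hat\beta$ be the average of the two estimates of $\beta$.

### 2.1 Theoretical results

Fix a large constant $M$. We use the following conditions.

- **(C1)** $(Z^\top,X^\top)^\top\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/M,M]$.
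- **(C2)** $\|\alpha\|_2=1$, $\|\alpha\|_0\le s$ and $\|\beta\|_2\le M$. The link is twice continuously differentiable, and $|\eta(0)|,\|\eta'\|_\infty,\|\eta''\|_\infty\le M$.
- **(C3)** $E(\epsilon\mid X,Z)=0$, $E(\epsilon^2\mid X,Z)=\sigma^2\ge1/M$ and $E\epsilon^8\le M$.
- **(C4)** $\operatorname{Var}\{\eta'(U)\}\ge1/M$.

The smoothness of the link and the moments of the error are those used by CGZ. Condition (C4) keeps the link away from linearity.

Let $\mathcal P_n$ be the set of laws from (1.1) that satisfy (C1)–(C3). Let $\mathcal E_n$ be the set of laws from (2.1) that satisfy (C1)–(C4) and $\|\gamma\|_2\le M$, where $\sigma^2$ may now depend on $(X,Z)$. Define
$$m_j=E\{\eta'(U)^j\},\quad \mu=\frac{m_1}{m_2},\quad \kappa^2=1-\frac{m_1^2}{m_2},\quad R=Z-E(Z\mid U),\quad\Lambda=\operatorname{Var}(R),$$
$$\iota=(\kappa^2\Lambda)^{-1}\{1-\mu\eta'(U)\}R\,\epsilon,\qquad \Xi=E(\iota\iota^\top).$$
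Let $\hat\Xi=n^{-1}\sum\hat\iota_i\hat\iota_i^\top$. Here $\hat\iota_i$ uses $(T,\tilde\eta,\tilde\beta)$ from the opposite half in place of $(U,\eta,\beta)$, and sample moments from its own half in place of population moments.

**Theorem 1.** *Suppose $s\log(ep/s)=o(n)$. There are sets $\mathcal F_n$ and a constant $r_0$, depending only on the dimensions and $M$, such that uniformly over $\mathcal E_n$,*
$$\sqrt n(\hat\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\iota_i+o_p(1),\qquad \hat\Xi=\Xi+o_p(1),$$
*and $\sqrt n\,\hat\Xi^{-1/2}(\hat\beta-\beta)\to N(0,I_q)$ in distribution. If $\sigma^2$ is constant, then $\Xi=\sigma^2(\kappa^2\Lambda)^{-1}$.*

The proof uses only consistency of the first fit, with no rate. CGZ single out one covariate, $X_1$, that is known to enter the index. If it is correlated with the index given $Z$, then sparsity is not needed for the root-$n$ rate.

**Corollary 1.** *Let $s$ and $p$ be arbitrary. Consider the laws in $\mathcal P_n$ that satisfy (C4) and $|\operatorname{corr}(X_1,U\mid Z)|\ge1/M$. Apply the estimator to $(X_1,Z,Y)$ alone, with a larger constant in place of $M$. Then, uniformly over these laws, $\hat\Xi=O_p(1)$ and $\sqrt n\,\hat\Xi^{-1/2}(\hat\beta-\beta)\to N(0,I_q)$.*

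## 3 Hypothesis testing

### 3.1 Wald tests for the parametric component

Fix a level $a\in(0,1)$. Let $F_{\rm N}$ be the standard normal distribution function and $z_a$ its upper $a$ quantile. Consider laws in $\mathcal P_n$ that satisfy (C4), with $s\log(ep/s)=o(n)$ and $\beta=h/\sqrt n$.

By Theorem 1, $n\hat\beta^\top\hat\Xi^{-1}\hat\beta$ is asymptotically $\chi^2_q$ with noncentrality $\kappa^2h^\top\Lambda h/\sigma^2$. Its null limit is therefore free of nuisance parameters. The one-sided test in the direction $h\ne0$ rejects when
$$\sqrt n\,h^\top\hat\Xi^{-1}\hat\beta>z_a(h^\top\hat\Xi^{-1}h)^{1/2}, \tag{3.1}$$
and its power is $F_{\rm N}\{\kappa(h^\top\Lambda h)^{1/2}/\sigma-z_a\}+o(1)$.

### 3.2 The power envelope

Let $P_0=P_{0,n}\in\mathcal P_n$ be a reference law with $\beta=0$. Let $\mathcal A$ be the support of its index and $s_0=|\mathcal A|$. For fixed $h\ne0$, let $P_h$ be the same law with $\beta=h/\sqrt n$. The power envelope is
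$$\Pi_n(h)=\sup\{E_{P_h}\varphi:\ E_Q\varphi\le a\text{ for all }Q\in\mathcal P_n\text{ with }\beta=0\},$$
where $\varphi$ ranges over randomized tests based on $n$ observations. We use the following conditions.

- **(B1)** $\log p/\log n\to\infty$, $s_0\le n$, and $(s-s_0)\log p/\sqrt n\to\tau\in[0,\infty]$.
- **(B2)** $P_0$ satisfies (C1)–(C3) with $M/2$ in place of $M$. Its error is normal and independent of $(X,Z)$, and its link is not constant. The link, $\sigma$, and the joint law of $U$, $Z$ and $E(Z\mid X_{\mathcal A})$ do not depend on $n$.
- **(B3)** $s_0\log p=o(\sqrt n)$, and under $P_0$, $Z$ is independent of $X$ given $X_{\mathcal A}$.

Conditions (B2) and (B3) restrict only the point at which power is evaluated. The level must hold over the whole null class.

Compute $m_1,m_2,\kappa,\Lambda$ under $P_0$, and set
$$\Omega=\operatorname{Var}(Z\mid X_{\mathcal A}),\qquad \nu=\frac{\operatorname{Var}\{\eta'(U)^2\}}{2m_2^2},\qquad x_0=\frac{m_1(h^\top\Omega h)^{1/2}}{\sigma\sqrt{m_2}}.$$
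Let $\mathcal D_\tau$ be the disc $\{(x,y):x^2+y^2\le2\tau y\}$ for finite $\tau$, and let $\mathcal D_\infty=\{(x,y):y>0\}$. Define $D_\tau\ge0$ by
$$D_\tau^2=\frac{\kappa^2h^\top\Lambda h}{\sigma^2}+\inf_{(x,y)\in\mathcal D_\tau}\{(x_0-x)^2+\nu y^2\}. \tag{3.2}$$

**Theorem 2.** *Suppose (B1) and (B2) hold.*

*(i) Every sequence of tests with asymptotic level $a$, uniformly over the null laws in $\mathcal P_n$, satisfies*
$$\limsup_n E_{P_h}\varphi_n\le F_{\rm N}(D_\tau-z_a).$$
*If $P_0$ satisfies (C4) strictly, this remains true when the level is required only under (C4).*

*(ii) If $\tau=\infty$, or if (B3) holds, then $\Pi_n(h)\to F_{\rm N}(D_\tau-z_a)$.*

To interpret (3.2), take $k$ weak covariates with standardized sum $G$. Let $G$ enter the index with coefficient $\delta$, and let it have correlation $\varrho$ with the residual of $h^\top Z$ on $X_{\mathcal A}$. These covariates escape detection as long as
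$$n(\varrho^2+m_2\delta^2/\sigma^2)<2k\log p.$$
The coordinate $x\propto\sqrt n\varrho\delta$ measures the signal that they imitate. The coordinate $y\propto\sqrt n\delta^2$ measures the heteroscedasticity that they create. In these coordinates the inequality describes the disc.

At $\tau=0$ we recover the information of CGZ. Their $\Phi^{-1}$ is the variance of $R$ after projecting out the variables $\eta'(U)L$, where $L$ is linear in $X_{\mathcal A}$ and independent of $U$. Under normality the projection is $\mu\eta'(U)E(R\mid X_{\mathcal A})$. Hence
$$\Phi^{-1}=\kappa^2\Lambda+(1-\kappa^2)\Omega,\qquad D_0^2=h^\top\Phi^{-1}h/\sigma^2 .$$

At $\tau=\infty$ the infimum in (3.2) is zero. Thus exactly the term $(1-\kappa^2)\Omega$ is lost, and the test (3.1) is asymptotically most powerful in the range of Theorem 1.

If $m_1=0$, as for an even link, nothing is lost at any $\tau$. If $m_1\ne0$ and the link is nonlinear, then $\nu>0$ and $D_\infty<D_\tau<D_0$ for every $0<\tau<\infty$.

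### 3.3 Minimum signal and normality

The same construction limits two possible improvements.

**Theorem 3.** *Suppose (B1) and (B2) hold.*

*(i) Let $\tau>0$, $m_1\ne0$ and $\log p=o(\sqrt n)$. Put $l_n^*=\sigma\{2\log p/(m_2n)\}^{1/2}$. Suppose that under $P_0$ every $X_j$ has unit variance and every nonzero $|\alpha_j|$ is at least $l_n^*$. Fix $\vartheta\in(0,1)$. Let $\varphi_n$ have asymptotic level $a$ uniformly over the null laws in $\mathcal P_n$ whose nonzero $|\alpha_j|$ are all at least $\vartheta l_n^*$. Then $\limsup E_{P_h}\varphi_n<F_{\rm N}(D_0-z_a)$.*

*(ii) Let $\tau=\infty$ and $P_0\{\eta'(U)=0\}=0$. Let $\varphi_n$ have asymptotic level $a$ uniformly over the null laws that satisfy (C2) and (C3) and whose covariate distribution has $\chi^2$ divergence at most $n^{-1/3}$ from that of $P_0$. Then $\limsup E_{P_h}\varphi_n\le a$.*

By part (i), the order $\sqrt{\log p/n}$ in condition (A2) of CGZ is needed for oracle power on $\beta$, and not only for variable selection. By part (ii), curvature of the link alone does not rescue root-$n$ inference.

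## 4 Two examples

**Example 1.** For a linear link, $\kappa=\nu=0$, and
$$D_\tau=\{(h^\top\Omega h)^{1/2}/\sigma-\tau\}_+ .$$
The least favorable laws in the proof then have linear links, so Theorem 2 also holds within the sparse linear model. Take $q=1$ and $0<\tau<\infty$, and assume (B1)–(B3). Limiting power above the level is possible exactly when $|\beta|$ exceeds
$$\frac{\sigma}{\sqrt\Omega}\cdot\frac{s\log p}{n}$$
by a limiting factor greater than one. With $a=0.05$ and $D_0=2.5$, the envelope is $0.80$, $0.64$, $0.44$ and $0.05$ at $\tau=0$, $0.5$, $1$ and $2.5$.

**Example 2.** Model 1b(i) of CGZ has $\eta(t)=\sin(\pi t/2)$, $Z$ independent of $X$, and $\operatorname{Var}(U)\approx7/6$. Here $\Lambda=\Omega$ and
$$\kappa^2=1-1/\cosh\{\pi^2\operatorname{Var}(U)/4\}\approx0.89 .$$
With the same $a$ and $D_0$, the envelope falls only from $0.80$ at $\tau=0$ to $0.76$ at $\tau=\infty$.

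## 5 Conclusions and discussions

With normal covariates, the cost of dropping the minimum signal condition is given by (3.2). It can be all of the local power for a linear link, while a curved link always retains the information (1.2). The two questions studied by CGZ, whether $\beta=0$ and whether $\eta$ is linear, are therefore connected.

Two limitations remain. For finite $\tau$, the tests that establish the envelope are valid over the whole null class but are built for a given alternative. We have not constructed a data-driven test that attains the envelope there. Also, the first fit in Theorem 1 uses exhaustive search. Any fit that obeys the same parameter bounds and satisfies the conclusion of Lemma A.1 can replace it.

## Appendix: Technical Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $\mathbb P_n$ denotes a sample mean. The norm of a random variable is its $L_2$ norm. Uniform statements are proved along an arbitrary sequence of laws. We begin with two lemmas.

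**Lemma A.1.** *Under the conditions of Theorem 1, $\mathcal F_n$ can be chosen so that*
$$\|\tilde\beta-\beta\|_2+\|T-U\|+\|\tilde\eta(T)-\eta(U)\|+\|\tilde\eta'(T)-\eta'(U)\|=o_p(1),$$
*after replacing $(T,\tilde\eta)$ by $(-T,\tilde\eta(-\cdot))$ if necessary. The norms refer to a new observation.*

*Proof.* The $s$-sparse unit vectors have an $r$-net of size at most $\binom ps(3/r)^s$. The sets of allowed $\beta$, $\gamma$ and $\eta$ have finite $r$-nets that do not depend on $n$, where links carry the metric $\sup_t|\eta_1(t)-\eta_2(t)|/(1+t^2)$. The product of these nets approximates every allowed regression function within $Cr$ in $L_2$. Let $r\to0$ so slowly that the product $\mathcal F_n$ has $\log|\mathcal F_n|=o(n)$.

Let $\Delta$ range over the differences between the regression functions in $\mathcal F_n$ and the true one. These variables are uniformly sub-Gaussian. Bernstein's inequality and a union bound give $\max|\mathbb P_n\Delta^2-E\Delta^2|=o_p(1)$.

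Let $\epsilon_K$ be $\epsilon1(|\epsilon|\le K)$ minus its conditional mean. The same argument gives $\max|\mathbb P_n\epsilon_K\Delta|=o_p(1)$ for fixed $K$. By the Cauchy–Schwarz inequality, $\max|\mathbb P_n(\epsilon-\epsilon_K)\Delta|=O_p(K^{-3})$. Hence the least squares fit has $\|\Delta\|=o_p(1)$.

It remains to show that $\|\Delta\|\to0$ implies the conclusion along deterministic sequences. Pass to a subsequence on which $\beta$, $\tilde\beta$ and the covariance of $(U,T,Z)$ converge, and on which both links converge locally uniformly with their first derivatives. In the limit,
$$\eta(U)-\tilde\eta(T)=(\tilde\beta-\beta)^\top Z,$$
the vectors $(U,Z)$ and $(T,Z)$ are nondegenerate, and $\eta'$ is not constant.

Write $U,T,Z$ as linear functions of a standard normal vector. By continuity the identity holds everywhere, so $\eta'(U)\nabla U-\tilde\eta'(T)\nabla T$ is constant. If $\nabla U$ and $\nabla T$ were linearly independent, $\eta'$ would be constant. Thus $T=\lambda U$ for some $\lambda$.

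Then $(\tilde\beta-\beta)^\top Z$ is a function of $U$, which forces $\tilde\beta=\beta$ and $\tilde\eta(\lambda\,\cdot)=\eta$. Along the subsequence, (C1) gives $\|\tilde\alpha-\lambda\alpha\|_2\to0$, so $\lambda=\pm1$. Dominated convergence completes the proof. ∎

For the testing results, divide $Y$ by $\sigma$, so that $\sigma=1$ under $P_0$. Using the parameters of $P_0$, write
$$e=Y-\eta(U),\qquad h^\top Z=\theta U+R_h,\qquad R_h=R_1+\omega V.$$
Here $\theta U=E_0(h^\top Z\mid U)$, $\omega V=h^\top\{Z-E_0(Z\mid X_{\mathcal A})\}$ and $\omega^2=h^\top\Omega h$. The variable $R_1$ is linear in $X_{\mathcal A}$ and may vanish. Under $P_0$, the components of $O=(e,U,R_1,V)$ are independent centered normal variables, and $e$ and $V$ have unit variance.

We write $\eta'$ and $\eta''$ for $\eta'(U)$ and $\eta''(U)$, and put
$$\xi_0=(1-\mu\eta')R_he,\qquad \xi_1=\frac{\eta'Ve}{\sqrt{m_2}},\qquad \xi_2=\frac{(\eta'^2-m_2)(e^2-1)}{2m_2}.$$
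Under $P_0$ these are orthogonal to each other, to $Ue$ and to $\eta'R_1e$. Their squared norms are $\kappa^2h^\top\Lambda h$, $1$ and $\nu$. The score of $P_h$ is
$$h^\top Ze=\theta Ue+\mu\eta'R_1e+\xi_0+x_0\xi_1. \tag{A.1}$$

We now define the least favorable laws. Fix a number $d>0$, a function $v$ of $(U,R_1,V)$ with $|v|\le C(|R_1|+|V|)$, and a $C^2$ function $\zeta$ with bounded first and second derivatives. Put
$$u=n^{-1/4},\qquad \eta_u=\eta+u^2\zeta,\qquad \sigma_u^2=1-m_2d^2u^2 .$$
For a set $J$ of $k$ inactive coordinates, let $G_J=k^{-1/2}\sum_{j\in J}W_j$, where $W_j=X_j/\operatorname{sd}_0(X_j)$.

Under $P_J$, the covariates have density proportional to $\exp(uvG_J-u^2v^2/2)$ relative to their law under $P_0$, and
$$Y\mid X,Z\ \sim\ N\{\eta_u(U+u^2\mu R_1+udG_J),\ \sigma_u^2\}. \tag{A.2}$$
Thus $\beta=0$ under $P_J$.

Hiding a sparse confounder follows Ren et al. (2015) and Cai and Guo (2017). The truncated second moment method used for the sharp constant comes from sparse detection; see Ingster, Tsybakov and Verzelen (2010) and Butucea and Ingster (2013).

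**Lemma A.2.** *Suppose (B1) and (B2) hold, $1\le k\le n$, and*
$$\mathsf e:=E_0v^2+m_2d^2<2\liminf k\log p/\sqrt n. \tag{A.3}$$
*If $\limsup\max_JE_{P_J}\varphi_n\le a$, then $\limsup E_{P_h}\varphi_n\le F_{\rm N}(\|h^\top Ze-f\|-z_a)$, where*
$$f=\{\zeta(U)+d^2\eta''/2+\eta'(\mu R_1+dv)\}e+m_2d^2\xi_2 .$$
*The conclusion also holds for $d=0$ and $v=0$, without (A.3).*

*Proof.*

*Step 1: Nearly independent covariates.* By (C1), the squared correlations of any linear function of the covariates with $X_1,\dots,X_p$ sum to at most $M^2$. Hence at most $M^2n^6$ of these correlations exceed $n^{-3}$ in absolute value.

Greedy selection gives a set $B$ of $N\ge cp/n^6$ inactive coordinates whose correlations with each other, and with $U$, $R_1$ and $V$, are at most $n^{-3}$ in absolute value. By (B1), $\log N\sim\log p$ and $k=N^{o(1)}$.

Let $E^\circ$ denote expectation when $O$ has its $P_0$ law and the $W_j$, $j\in B$, are independent standard normal variables, independent of $O$. The $\chi^2$ divergence of $N(0,I+A)$ from $N(0,I)$ is $\det(I-A^2)^{-1/2}-1$. For $O$ together with at most $2k$ of the $W_j$, the matrix $A$ has Frobenius norm $O(n^{-2})$. Every function $F$ of these variables therefore satisfies
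$$|E_0F-E^\circ F|\le Cn^{-2}(E^\circ F^2)^{1/2}. \tag{A.4}$$

*Step 2: One observation.* We have $dP_J/dP_0=\rho(O,G_J)/c_J$, where
$$\log\rho(O,g)=\frac{e^2}2-\frac{\{Y-\eta_u(U+u^2\mu R_1+udg)\}^2}{2\sigma_u^2}-\log\sigma_u+uvg-\frac{u^2v^2}2 .$$
Let $G$ be an independent standard normal variable. Define
$$\bar\rho(O)=E_G\,\rho(O,G),\qquad \ell=\rho/\bar\rho,\qquad dP_*=\bar\rho\,dP_0 .$$
Integrating first over $e$ and then over $G$ shows that $P_*$ is a probability measure.

Put $H=1+\|O\|_2+|g|$. For small $u$, we have $|\log\rho|\le CuH^2$, and the first two $u$-derivatives of $\log\rho$ are bounded by $CH^4$. Consequently $\rho$, $\bar\rho$, $\ell$ and their reciprocals have bounded moments of each fixed order for large $n$. These bounds justify the dominated convergence below and every use of (A.4). In particular, $c_J=1+O(n^{-2})$.

In $\bar\rho$, the factor $\exp(uvg-u^2v^2/2)$ shifts $G$ to $G+uv$. The mean of $Y$ then differs from $\eta(U)$ by
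$$ud\eta'G+u^2\{\zeta(U)+\eta'(\mu R_1+dv)+d^2\eta''G^2/2\}+o(u^2).$$
Expanding the normal density to second order and averaging over $G$ gives
$$\sqrt n(\bar\rho-1)\to f\quad\text{in }L_2(P_0). \tag{A.5}$$

Write $E_*^\circ F=E^\circ(\bar\rho F)$. Since $u^{-1}\partial_g\ell\to v+d\eta'e$, we also have
$$E_*^\circ\{\partial_g\ell(O,G)\}^2=u^2\{\mathsf e+o(1)\},\qquad E_*^\circ|\partial_g\ell(O,G)|^3=O(u^3). \tag{A.6}$$

*Step 3: The mixture is close to $P_*^n$.* For $I\subset J\subset B$ with $|I|=j$, put
$$\ell_I=E^\circ\{\ell(O,G_J)\mid O,(W_l)_{l\in I}\}.$$
This does not depend on $J$. By Jensen's inequality, $\ell_I$ and $1/\ell_I$ obey the moment bounds of Step 2.

Given $O$, $\ell_I$ has mean one and is a function of the standard normal variable $j^{-1/2}\sum_{l\in I}W_l$. Its derivative in that variable is $(j/k)^{1/2}$ times a conditional mean of $\partial_g\ell$. The Gaussian Poincaré inequality and its $L_3$ version (Pisier, 1986) state that
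$$\operatorname{Var}F(G)\le EF'(G)^2,\qquad E|F(G)-EF(G)|^3\le CE|F'(G)|^3 .$$
For $0<t<1$ and $z\ge-1$,
$$(1+z)^{1+t}\le1+(1+t)z+t(1+t)z^2/2+C|z|^3 .$$
Together with (A.6), these inequalities give, uniformly in $j$,
$$E_*^\circ\ell_I^{1+t}\le1+\frac{t(1+t)}2\cdot\frac jk\cdot\frac{\mathsf e+o(1)}{\sqrt n}. \tag{A.7}$$

By (A.3), we can fix $t\in(0,1/4)$ with $\mathsf e\sqrt n\le2(1-4t)k\log N$ for large $n$. Let $L_I$ be the product of $\ell_I$ over the sample. By (A.4), $E_{P_J}\ell_I^t=E_*^\circ\ell_I^{1+t}+O(n^{-2})$. Hence (A.7) yields
$$E_{P_J}L_I^t\le CN^{t(1-2t)j}.$$
Let $\mathcal T_J$ be the event that $L_I\le N^{(1-t)|I|}$ for all $I\subset J$. Markov's inequality gives
$$P_J^n(\mathcal T_J^c)\le C\sum_{j\ge1}(kN^{-t^2})^j\to0 .$$

Let $\tilde L$ be the average of $L_J1(\mathcal T_J)$ over the $k$-subsets of $B$. Since $c_J^n\to1$ uniformly, the measure $\tilde L\,dP_*^n$ is within $o(1)$ in total variation of the uniform mixture of the $P_J^n$. In particular, $E_{P_*}\tilde L\to1$.

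For two subsets $J,J'$ with $I=J\cap J'$, conditional independence gives
$$E_*^\circ(\ell_J\ell_{J'}/\ell_I)=E_*^\circ\ell_I=1 .$$
Using the definition of $\mathcal T_J$ and then (A.4),
$$E_{P_*}\{L_JL_{J'}1(\mathcal T_J)\}\le N^{(1-t)|I|}E_{P_*}(L_JL_{J'}/L_I)=N^{(1-t)|I|}\{1+O(1/n)\}.$$
Two independent uniform subsets share exactly $j$ elements with probability at most $(k^2/N)^j$. Therefore
$$E_{P_*}\tilde L^2\le\{1+o(1)\}\sum_{j\ge0}(k^2N^{-t})^j\to1 .$$
It follows that $\tilde L\to1$ in $L_2(P_*^n)$, and so $\limsup E_{P_*}\varphi_n\le a$. If $d=0$ and $v=0$, then $P_J=P_*$ and this step is not needed.

*Step 4: Two simple hypotheses.* By (A.5), $\sqrt n(\bar\rho^{1/2}-1)\to f/2$ in $L_2(P_0)$. The same holds for the density of $P_h$, with score $h^\top Ze$. Apply local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Lemma 25.14 and Example 6.7). Under $P_*^n$, the log likelihood ratio of $P_h^n$ to $P_*^n$ tends to $N(-\Delta^2/2,\Delta^2)$, where $\Delta=\|h^\top Ze-f\|$. The Neyman–Pearson lemma gives the result. ∎

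### Proof of Theorem 1

Condition on the half used for the first fit. Reflecting $(T,\tilde\eta)$ only changes signs in $(b,\theta)$ and $\psi_\phi$. We may therefore assume that the errors in Lemma A.1 tend to zero.

*Step 1: The equations are exactly unbiased.* Write $E(U\mid T,Z)=\lambda(T+b_*^\top Z)$. The covariance of $(T,Z)$ is uniformly nondegenerate, so $\lambda\to1$ and $b_*\to0$. Put
$$S_*=T+b_*^\top Z,\qquad \theta_*=E(ZS_*)/ES_*^2,\qquad \phi_*=(\beta,b_*,\theta_*).$$
The vector $R_{\phi_*}$ is uncorrelated with $S_*$. Being linear in $(T,Z)$, it is also uncorrelated with $U-\lambda S_*$. Hence it is independent of $(S_*,U)$. Since $e_{\phi_*}=\eta(U)-\tilde\eta(S_*)+\epsilon$, the function $\Psi(\phi)=E\psi_\phi$ satisfies $\Psi(\phi_*)=0$.

*Step 2: The Jacobian.* In $\Psi$ we may replace $e_\phi$ by $e_\phi-\epsilon$, whose norm is at most $C\|\phi-\phi_*\|_2+o(1)$. On differentiating, the terms that retain this factor obey the same bound. In the remaining terms we may replace $(S_\phi,\tilde\eta'(S_\phi),R_\phi)$ by $(U,\eta'(U),R)$ at the same cost. For $\|\phi-\phi_*\|_2\le1$, this gives
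$$\|\dot\Psi(\phi)-A\|\le C\|\phi-\phi_*\|_2+o(1),\qquad A=-\begin{pmatrix}\Lambda&m_1\Lambda&0\\ m_1\Lambda&m_2\Lambda&0\\0&A_{32}&EU^2\,I_q\end{pmatrix},$$
where $A_{32}$ is bounded.

By (C4), $m_2-m_1^2\ge1/M$, so $A^{-1}$ is bounded. Choose $r_0$ so small that $\|\Psi(\phi)\|_2\ge c\|\phi-\phi_*\|_2$ whenever $\|\phi-\phi_*\|_2\le2r_0$ and $n$ is large.

*Step 3: Expansion.* We argue as in Pakes and Pollard (1989). The map $\phi\mapsto\psi_\phi$ has a Lipschitz constant that is bounded in $L_2$. The maximal inequality for such classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
$$E\sup_{\|\phi-\phi_*\|_2\le r}\|(\mathbb P_n-E)(\psi_\phi-\psi_{\phi_*})\|_2\le Cr/\sqrt n,\qquad r\le2r_0 .$$
The center of the search ball is $\phi_*+o_p(1)$. Thus the minimizer $\hat\phi$ satisfies $\|\mathbb P_n\psi_{\hat\phi}\|_2\le\|\mathbb P_n\psi_{\phi_*}\|_2=O_p(n^{-1/2})$ with probability tending to one. By Step 2, $\hat\phi-\phi_*=O_p(n^{-1/2})$.

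Uniformly on root-$n$ neighborhoods of $\phi_*$,
$$\mathbb P_n\psi_\phi=\mathbb P_n\psi_{\phi_*}+A(\phi-\phi_*)+o_p(n^{-1/2}).$$
The right side is $o_p(n^{-1/2})$ at $\phi_*-A^{-1}\mathbb P_n\psi_{\phi_*}$, and hence also at $\hat\phi$. These two points therefore differ by $o_p(n^{-1/2})$.

The first block row of $-A^{-1}$ is $(\kappa^2\Lambda)^{-1}(I_q,-\mu I_q,0)$. The first two blocks of $\psi_{\phi_*}$ differ from $(R\epsilon,\eta'(U)R\epsilon)$ by a centered vector. This vector tends to zero in probability and has bounded fourth moments, so it tends to zero in $L_2$. Averaging the two halves gives the representation.

The same moment bounds and Lemma A.1 give $\hat\Xi=\Xi+o_p(1)$. We have $E(1-\mu\eta')^2=\kappa^2$, and $R$ is independent of $U$. Hence $\Xi\succeq M^{-1}(\kappa^2\Lambda)^{-1}$, and $\Xi=\sigma^2(\kappa^2\Lambda)^{-1}$ for constant $\sigma^2$. Lyapunov's theorem gives the normal limit. ∎

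### Proof of Corollary 1

Write $U=\lambda S+\Gamma$, where $S=X_1+\gamma^\top Z$ and $\Gamma$ is independent of $(X_1,Z)$. The assumptions give $c\le|\lambda|\le C$ and $\|\gamma\|_2\le C$. Then $(X_1,Z,Y)$ follows (2.1) with the same $\beta$ and with link $\bar\eta(t)=E\eta(\lambda t+\Gamma)$. The new error is conditionally centered, has conditional variance at least $1/M$, and has a bounded eighth moment.

It remains to check (C4). Let $c_j$ be the orthonormal Hermite coefficients of $\eta'(U)$. Then
$$\sum_{j\ge1}c_j^2\ge1/M,\qquad \sum_{j\ge1} jc_j^2=\operatorname{Var}(U)E\eta''(U)^2\le M^3 .$$
Let $\varrho=|\operatorname{corr}(U,S)|\ge1/M$. Mehler's formula and Jensen's inequality give
$$\operatorname{Var}\{\bar\eta'(S)\}=\lambda^2\sum_{j\ge1}\varrho^{2j}c_j^2\ge\lambda^2M^{-1}\varrho^{2M^4}\ge c .$$
Apply Theorem 1 with $p=s=1$. ∎

### Proof of Theorem 2

*Step 1: The bound in (i).* Let $\tau>0$, and fix $(x,y)$ in the interior of $\mathcal D_\tau$. In Lemma A.2 take
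$$k=\min(s-s_0,n),\qquad d=\sqrt{y/m_2},\qquad v=xV/\sqrt y,\qquad \zeta(t)=\theta t-d^2\chi(t)/2,$$
where $\chi$ is smooth with compact support. Then $\mathsf e=x^2/y+y<2\tau$, so (A.3) holds.

Since $v$ is linear, the covariates are centered normal under $P_J$. Their precision matrix differs from $\Sigma^{-1}$ by $O(u)$ in operator norm. The index vector in (A.2) is $s$-sparse and has norm $1+O(u)$. Normalize it and rescale the link accordingly. The margin in (B2) then ensures $P_J\in\mathcal P_n$ for large $n$. The variance in (C4) converges to its value under $P_0$, uniformly in $J$.

By (A.1),
$$h^\top Ze-f=\xi_0+(x_0-x)\xi_1-y\xi_2+d^2\{\chi(U)-\eta''\}e/2 .$$
Let $\chi(U)$ approach $\eta''$ in $L_2$, and then take the infimum over $(x,y)$. This proves (i) for $\tau>0$. For $\tau=0$, use $d=0$ and $v=0$.

*Step 2: A test for (ii).* If $\tau<\infty$, fix $\tau'>\tau$, let $(x_*,y_*)$ attain the infimum in (3.2) over $\mathcal D_{\tau'}$, and put $D=D_{\tau'}$. If $\tau=\infty$, put $(x_*,y_*)=(x_0,0)$ and $D=D_\infty$. When $D=0$ the trivial test has power $F_{\rm N}(D-z_a)$, so assume $D>0$. Define
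$$\xi=\xi_0+(x_0-x_*)\xi_1-y_*\xi_2,\qquad t_*=(x_0-x_*)x_*-\nu y_*^2 .$$
By (A.1), $E_0\xi^2=D^2$ and $E_0(\xi h^\top Ze)=t_*+D^2$. For finite $\tau$, the first-order condition on the convex set $\mathcal D_{\tau'}$ gives
$$(x_0-x_*)x-\nu y_*y\le t_*\qquad\text{for all }(x,y)\in\mathcal D_{\tau'}. \tag{A.8}$$
This is the usual separation argument for a convex Gaussian null; compare Donoho (1994) and Armstrong and Kolesár (2018).

From now on, $U,R_h,V,e,\xi$ are fixed functions of an observation, whatever its law. Fix $a'<a$ and $K>0$. Reject when $\sqrt n\,\mathbb P_n\xi>t_*+Dz_{a'}$ and all of the following checks pass.

- **(G1)** $|\mathbb P_nF-E_0F|\le n^{-1/3}$ for $F\in\{U^2,UR_h,UV,e^2,\eta'^2,\xi^2\}$, and $|\mathbb P_n\eta'R_he|\le K/\sqrt n$.
- **(G2)** $\|\mathsf P(e_1,\dots,e_n)^\top\|_2^2\le n^{2/5}$. Here $\mathsf P$ projects onto step functions of $U_1,\dots,U_n$, for a partition of $[-\log n,\log n]$ into $O(n^{1/3}\log n)$ intervals of length at most $n^{-1/3}$.
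- **(G3)** This check is used only for finite $\tau$. Every linear function $G$ of $X$ with at most $s+s_0$ nonzero coefficients satisfies, with $0/0=0$,
$$\frac{(\mathbb P_nGV)^2}{\mathbb P_nG^2}+\frac{(\mathbb P_nG\eta'e)^2}{\mathbb P_nG^2\eta'^2}\le\frac{2\tau'}{\sqrt n}.$$

*Step 3: Power.* Under $P_0$, the first part of (G1) and the check (G2) pass with probability tending to one, by Markov's inequality.

For (G3), condition (B3) makes $V$ and $e$ independent standard normal variables given $X$. Put $k=s+s_0$. On a fixed support, $n$ times the supremum of the left side is stochastically at most $\chi^2_{2k}$. There are at most $p^k$ supports, and
$$P(\chi^2_{2k}>2k+2\sqrt{2kt}+2t)\le \exp(-t)$$
by Laurent and Massart (2000). Take $t=k\log p+\log n$. Since $k\log p=\{\tau+o(1)\}\sqrt n$ and $k=o(\sqrt n)$, the threshold is $\{2\tau+o(1)\}\sqrt n$. Thus (G3) passes with probability tending to one.

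By contiguity, the same conclusions hold under $P_h$, and $\sqrt n\,\mathbb P_n\eta'R_he$ remains tight. By Le Cam's third lemma, $\sqrt n\,\mathbb P_n\xi\to N(t_*+D^2,D^2)$ under $P_h$. The limiting power is therefore at least $F_{\rm N}(D-z_{a'})$, less a term that vanishes as $K\to\infty$.

*Step 4: Size.* Suppose that along a subsequence of null laws $Q\in\mathcal P_n$ the rejection probability tends to a limit greater than $a'$. Then the checks pass with probability bounded away from zero. All population moments in this step are taken under $Q$ unless marked otherwise.

The functions in (G1) have bounded variances by (C3). Hence
$$EF-E_0F=O(n^{-1/3})\ \text{ for each }F\text{ in (G1)},\qquad E\eta'R_he=O(n^{-1/2}). \tag{A.9}$$

Write the index of $Q$ as $\lambda U+\Gamma_0$, with $\Gamma_0$ independent of $U$, and let $\eta_Q$ be its link. Put
$$r(t)=E(e\mid U=t)=E\eta_Q(\lambda t+\Gamma_0)-\eta(t).$$
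Then $r(0)$, $r'$, $r''$ and $\operatorname{Var}(e\mid U)$ are bounded. Let $\mathbf e=(e_i)$ and $\mathbf r=(r(U_i))$. With probability tending to one, all $|U_i|\le\log n$. It follows that
$$\|\mathsf P(\mathbf e-\mathbf r)\|_2^2+\|\mathbf r-\mathsf P\mathbf r\|_2^2=O_p(n^{1/3}\log n).$$
So (G2) implies $\mathbb P_nr^2\le2n^{-3/5}$, outside an event of vanishing probability.

Also $Er^4\le(Er^2\,Er^6)^{1/2}\le C(Er^2)^{1/2}$. If $Er^2\ge cn^{-1/2}$ along a subsequence, Chebyshev's inequality would give $\mathbb P_nr^2/Er^2\to1$, a contradiction. Therefore
$$Er(U)^2=o(n^{-1/2}). \tag{A.10}$$

By the Arzelà–Ascoli theorem, $r$ and $r'$ tend to zero locally uniformly. Since $|\eta'+r'|\le C|\lambda|$ and $\eta$ is not constant, $|\lambda|$ is bounded away from zero. We may thus write $Y=g(U+\Gamma)+\epsilon$, where $g=\eta_Q(\lambda\,\cdot)$ and $\Gamma=\Gamma_0/\lambda$. Note that $Eg'(t+\Gamma)=\eta'(t)+r'(t)$.

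Let $L$ be linear in the covariates, and let $w$ be bounded and continuous. Gaussian integration by parts, conditionally on $U$, gives
$$E\{w(U)Le\}=\operatorname{Cov}(L,\Gamma)\,[E_0\{w(U)\eta'\}+o(1)]+\frac{E(LU)}{EU^2}E\{w(U)Ur(U)\}. \tag{A.11}$$
For $L=R_h$ and $L=V$, the last term is $o(n^{-1/2})$ by (A.9) and (A.10). For $L=\Gamma$ it is zero.

Take $L=R_h$. The choice $w=\eta'$ and (A.9) give $\operatorname{Cov}(R_h,\Gamma)=O(n^{-1/2})$. The choice $w=1-\mu\eta'$ has $E_0(w\eta')=0$, so
$$\sqrt n\,E\xi_0\to0 .$$

Now let $\tau$ be finite, and put
$$\delta^2=\operatorname{Var}\Gamma,\qquad x=\sqrt{nm_2}\operatorname{Cov}(V,\Gamma),\qquad y=\sqrt n\,m_2\delta^2 .$$
If $\delta=0$, then $(x,y)=(0,0)$. Otherwise $G=\Gamma/\delta$ is one of the functions in (G3). It is standard normal and independent of $U$, so the denominators in (G3) tend to $1$ and $m_2$. Moreover, by (A.11),
$$\mathbb P_nGV=\operatorname{Cov}(V,\Gamma)/\delta+O_p(n^{-1/2}),\qquad \mathbb P_nG\eta'e=\delta\{m_2+o(1)\}+O_p(n^{-1/2}).$$
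Thus (G3) forces $x^2/y+y\le2\tau'+o(1)$. In both cases $(x,y)$ is bounded, and its limit points lie in $\mathcal D_{\tau'}$.

By (A.11), $\sqrt n\,E\xi_1=x+o(1)$. Since $g'$ and $g''$ are bounded,
$$E(e^2\mid U)=\sigma_Q^2+r(U)^2+\delta^2\{\eta'+r'(U)\}^2+O(\delta^3).$$
By (A.9) and (A.10), both $\sigma_Q^2-1$ and $E\eta'^2-m_2$ are $O(n^{-1/3})$, so their product is $o(n^{-1/2})$. It follows that
$$\sqrt n\,E\xi_2=\sqrt n\,\delta^2\,\frac{E_0\{(\eta'^2-m_2)\eta'^2\}}{2m_2}+o(1)=\nu y+o(1).$$

By (A.8), $\limsup\sqrt n\,E\xi\le t_*$. This also holds for $\tau=\infty$, where $\xi=\xi_0$ and $t_*=0$. In both cases $\operatorname{Var}\xi\to D^2$ by (A.9), and $E\xi^4\le C$. Lyapunov's theorem bounds the limiting rejection probability by $a'$, which is a contradiction.

The test therefore has size at most $a$ for large $n$. Let $K\to\infty$, $a'\uparrow a$ and, for finite $\tau$, $\tau'\downarrow\tau$. Since $D_{\tau'}\to D_\tau$, this proves (ii). ∎

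### Proof of Theorem 3

(i) Choose $\vartheta'\in(\vartheta,1)$. Choose $b\neq0$ with the sign of $x_0$ and with $\vartheta'^2(1+b^2)<1$. Repeat Step 1 of the previous proof with
$$x=by,\qquad k=\lceil y\sqrt n/(2\vartheta'^2\log p)\rceil .$$
Then $k\to\infty$. For small $y>0$, we have $k\le s-s_0$ eventually. Condition (A.3) reads $y(1+b^2)<y/\vartheta'^2$, which holds.

The new index coefficients equal $ud/\sqrt k\sim\vartheta'l_n^*$. The old ones change by $O(n^{-1/2})=o(l_n^*)$, and normalization multiplies all of them by $1+o(1)$. Hence every $P_J$ meets the minimum signal requirement for large $n$.

For small $y$, we have $(x_0-by)^2+\nu y^2<x_0^2$. Lemma A.2 then gives a bound strictly below $F_{\rm N}(D_0-z_a)$.

(ii) Fix $b,d>0$, and take
$$k=\min(s-s_0,n),\qquad\zeta(t)=\theta t,\qquad v=\frac1d\Big(\frac{\eta'R_h}{\eta'^2+b}-\mu R_1\Big).$$
Condition (A.3) holds because $\tau=\infty$. Each $P_J$ satisfies (C2) and (C3) for large $n$. Its covariate density relative to $P_0$ is $1+O(u)$ in $L_2$, so its $\chi^2$ divergence is $O(n^{-1/2})$. Finally,
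$$h^\top Ze-f=\frac{b}{\eta'^2+b}R_he-d^2(\eta''e/2+m_2\xi_2).$$
This tends to zero in $L_2$ as $b,d\to0$, because $\eta'(U)\ne0$ almost surely. Lemma A.2 completes the proof. ∎
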